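# Polynomially many taxa suffice to recover every ancestral sequence in the TKF91 model on a suitably chosen phylogeny

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ancestral sequence reconstruction seeks the DNA sequence at the root of a known phylogeny from the sequences at its leaves. Fan and Roch gave a consistent estimator for the TKF91 model of substitutions, insertions and deletions on densely sampled trees of bounded height. Their bound requires a number of taxa at least exponential in the sequence length $n$. On a star tree no polynomial number is enough, by a recent lower bound for trace reconstruction.

We show that branching removes this obstacle. Fix the height and the mutation parameters, with nondegenerate substitutions. We construct a tree with at most $n^{1+o(1)}$ leaves on which a polynomial-time algorithm recovers every root sequence of length at most $n$ exactly, with high probability. The tree depends on $n$ and on the parameters, but not on the root. We also prove a polynomial lower bound valid for all trees of that height. Our bounds show that the least possible number of taxa is $n^{\Theta(1/\log(2+\nu/\mu))}$, where $\nu$ and $\mu$ are the substitution and deletion rates. The exponent tends to $1$ as deletions come to dominate the other mutations.

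## 1 Introduction

**Background.** Insertions and deletions make ancestral sequence reconstruction hard because they hide which letters of different species are homologous. The standard model that includes them is the TKF91 process [TKF91]. On nested trees of bounded height, the root of this process can be estimated consistently exactly when the trees branch without bound arbitrarily close to the root. This is the big bang condition of [FR18], which builds on [GS10].

Fan and Roch [FR20] gave an explicit estimator under this condition, but did not determine how many taxa are needed. For a root of length $n$, their error bound involves the inverse of an $n\times n$ Vandermonde matrix with nodes in $(0,1)$, whose norm is at least exponential in $n$.

Their estimator begins by pruning the tree to a set of leaves that are nearly independent given the root. The ideal outcome of this step is a star tree, where the problem is known as trace reconstruction. In the two-state symmetric substitution model the star is indeed best: the leaves of any tree can be simulated from those of a star with the same leaf depths [EKPS00]. Worst-case trace reconstruction, however, requires $n^{\Omega(\log\log n)}$ traces [OAI26a], and this bound carries over to TKF91. One might therefore expect that polynomially many taxa can never suffice.

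**Our results.** We prove that they do suffice on a well-chosen tree. Fix a height $h$, insertion and deletion rates $0<\lambda<\mu$, a substitution rate $\nu>0$, and a nucleotide distribution $\pi$ that is not a point mass. Let $N(n)$ be the least number of leaves of a tree, with all leaves at depth $h$, on which every root of length at most $n$ can be recovered.

- We have $N(n)\le n^{1+o(1)}$, with an explicit tree and a polynomial-time estimator. Hence correlated descendants can outperform independent ones by a superpolynomial factor.
- When $\nu/\mu$ exceeds a large constant depending on $\pi$, the exponent drops below $1$. It is $O(1/\log(2+\nu/\mu))$.
- Every such tree needs $n^{\Omega(1/\log(2+\nu/\mu))}$ leaves. The exponent in our lower bound tends to $1$ as $(\lambda+\nu)/\mu\to0$, so no exponent below $1$ works for all rates.

The upper bounds rest on one observation. Substitutions on an internal edge are inherited by a whole clade, so they serve as landmarks for aligning its members, even where the root has no landmarks of its own.

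**Further related results.** For the deletion channel on a star, quasipolynomially many traces suffice [BVW26], and so does quasipolynomial time [OAI26b]. Polynomial or better bounds are known for random roots [HPPZ20], randomly perturbed roots [CDL+21b], and polynomially small deletion rates [BKKM04, CDL+21a]. On trees, [ADHR12] treats random roots with vanishing indel rates. Legried and Roch [LR22] recover ancestors exactly on binary trees with edges of length $O(1/n)$, which at fixed height means exponentially many leaves. Unknown rates are considered in [XLF24].

We use several existing ideas. Anchors and recursion up the tree appear in [ADHR12], and alignment to a reconstructed prefix in [HPPZ20]. The benefit of random perturbation is the theme of [CDL+21b]. Measuring a periodic stretch by averaging over traces is due to [BKKM04, CDL+21a], and recursive majority is studied in [Mos98]. Lemma 3 below is a variant of an overlap-lifting lemma in [OAI26a]; related arguments appear in [MPV14, HL20].

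**Outline.** Section 2 describes the tree and the estimator and states the theorems. Section 3 shows how substitutions create landmarks. Section 4 contains the remaining proofs, and Section 5 discusses limitations. The appendices collect elementary estimates and notation.

## 2 Definitions and main results

### 2.1 TKF91 process

A sequence is a word over $\{A,T,C,G\}$ preceded by an *immortal link*.

**Definition 1 (TKF91 process).** The following *events* occur independently.

- Each letter is resampled from the distribution $\pi$ at rate $\nu$.
- Each letter is deleted at rate $\mu$.
- Each letter, and the immortal link, inserts a new letter with law $\pi$ immediately to its right at rate $\lambda$.

On a rooted tree with edge lengths, the process starts from a word $x$ at the root. It runs along each edge for a time equal to the edge length, independently on different branches given the sequence at the branch point.

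**Assumption 1.** The parameters are fixed and known, with $0<\lambda<\mu$, $\nu>0$, $h>0$ and $\pi_*:=\max_\sigma\pi_\sigma<1$.

Write
$$\kappa=\lambda+\mu+\nu,\qquad \iota=\lambda+\mu,\qquad \nu_0=(1-\pi_*)\nu,\qquad L=\log n .$$
Constants, including implicit ones, may depend on $\lambda,\mu,\nu,\pi,h$. We take $n$ sufficiently large. As in [FR20], running time counts arithmetic operations.

### 2.2 Root reconstruction and the number of taxa

A tree has *height $h$* if all its leaves are at distance $h$ from the root. Degrees are unrestricted.

**Definition 2.** Let $N(n)$ be the least number of leaves of a tree of height $h$ with the following property: some estimator, given the leaf sequences, returns the root $x$ with probability at least $2/3$ for every $x$ with $|x|\le n$. Define $N_{\rm star}(n)$ in the same way using only star trees.

### 2.3 Main results

**The tree.** Put $s_0=0$ and $s_{j+1}=s_j+t(s_j)$ until $h$ is reached, with $t$ as in the table below. Every vertex at depth $s_j<h$ is called a *radiation*. It has $m(s_j)$ children at depth $s_{j+1}$.

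For a depth $s$, let $\bar s=\max\{s,1/n\}$ and $\zeta=\bar s^{-1/20}$.

| | early: $s\le L^{-20}$ | late: $s>L^{-20}$ |
|---|---|---|
| edge length $t$ | $\zeta\bar s=\zeta^{-19}$ | $\min\{sL^{-3/4},\,h-s\}$ |
| search radius $D$ | $\lceil\zeta^5\rceil$ | $\lceil L^{21}\rceil$ |
| pieces per anchor $r$ | $1$ | $60$ |
| piece length $w$ | $15D$ | $\lceil C_1(\log L)/s\rceil$ |
| anchor spacing $k$ | $\lceil C_1L/\bar s\rceil$ | $rw\lceil 20L\rceil$ |

In both cases set
$$u=\lceil C_2(1+kt)\rceil,\quad m=\lceil C_3uL\rceil,\quad R=2\lceil10L\rceil+1,\quad K=R(4D+k),\quad \beta=e^{-(\mu-\lambda)t}.$$
The constants $C_1,C_2,C_3$ are chosen large, in that order.

**Root reconstruction algorithm.** We extend each sequence $X$, of length $M$ say, to all of $\mathbb Z$. The sites $i\le0$ carry fixed, distinct new symbols, with site $0$ standing for the immortal link. The sites $i>M$ carry an end symbol $\#$. For an interval $I$, $X[I]$ is the corresponding subword.

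The radiations are processed from the leaves upward. At each one, we build its sequence $X$ from left to right out of the sequences of its children. We stop at the first $\#$, or after $2n+1$ steps. Given $X[\le p]$, the next symbol is found as follows. If an instruction cannot be carried out, an arbitrary value is used.

- **Step 1: Anchors.** A site $b$ with $[b,b+w)\subset[1,M]$ is *fresh* if
$$X[b,b+w)\ne X[b-\Delta,b-\Delta+w)\qquad\text{for all }1\le\Delta\le5D .$$
A site $a$ is an *anchor* if $a,a+w,\dots,a+(r-1)w$ are all fresh. Its *word* is $X[a,a+rw)$. Find all anchors whose words end by $p$; this needs only $X[\le p]$.

  Cut $1,2,\dots$ into *stretches* of $K$ sites, and each stretch into $R$ intervals of $4D+k$ sites. In each interval contained in $[1,p]$, *select* the first anchor whose word lies in the last $k$ sites.

- **Step 2: Alignment.** Do the following for each child sequence $Y$. Let $\operatorname{Search}(a,\sigma)$ be the first position $y\ge\beta a+\sigma-D$ at which an occurrence of the word of $a$ starts in $Y$. Put $\sigma_0=0$. For $1\le j\le p/K$, let $\sigma_j$ be the median of $\operatorname{Search}(a,\sigma_{j-1})-\beta a$ over the $R$ anchors selected in the $j$-th stretch.

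  If $p<k$, set $\hat P_p=\beta p$. Otherwise take the last anchor $a$ whose word ends by $p$, and set
$$\hat P_p=\operatorname{Search}(a,\sigma_{\lfloor p/K\rfloor})+\beta(p-a).$$

- **Step 3: Next symbol.** Let $W=X[p-4u,p]$.

  (a) Suppose $W$ has no period $d\le2u$. Each child finds an occurrence of $W$ ending within $u$ of $\hat P_p$ and votes for the symbol after it. Output the plurality vote.

  (b) Otherwise let $d$ be the least period of $W$. In each child let $J$ be the first position $j\ge\hat P_p-u$ with $Y[j]\ne Y[j-d]$, or $\infty$ if there is none. Put $Z=\min\{J-\hat P_p,2u\}$. If the average of $Z$ over the children exceeds $3/2$, output $X[p+1-d]$. If not, output the plurality value of $Y[J]$.

When substitutions dominate, we replace the early edges by small ternary trees and modify Step 3. This variant is described in Section 4.3.

**Statement of results.** Define
$$\Gamma=\Big(\frac{\nu_0}{48\,\iota}\Big)^{1/2},\qquad 
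\alpha=\begin{cases}1,&\Gamma\le3,\\ \log3/\log\Gamma,&\Gamma>3.\end{cases}$$

**Theorem 1 (Upper bound).** *Under Assumption 1, for all large $n$ there is an explicit tree of height $h$ with at most*
$$n^{\alpha}\exp\big((\log n)^{4/5}\big)$$
*leaves, and an estimator with the following properties. It runs in time polynomial in $n$ and the input length. For every root $x$ with $|x|\le n$, it returns $x$ with probability at least $1-1/n$. The tree can be taken binary.*

**Theorem 2 (Lower bound for all trees).** *Under Assumption 1, $N(n)\ge c\,n^{\alpha'}$ for some $c>0$, where*
$$\alpha'=\frac1{\log_2(6000\,\kappa/\mu)} .$$
*If $\mu\ge2048\Lambda^4(\lambda+\nu)$ for an integer $\Lambda\ge2$, the bound also holds with $\alpha'=\log\Lambda/\log(768\Lambda)$.*

Both $\alpha$ and the first value of $\alpha'$ are within a factor of $1/\log(2+\nu/\mu)$ that depends only on $\pi_*$. The second value of $\alpha'$ can be made to tend to $1$ as $(\lambda+\nu)/\mu\to0$.

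For comparison we record a consequence of [OAI26a]. Theorems 1 and 2 do not depend on it.

**Proposition 1 (Star trees).** *Under Assumption 1, $N_{\rm star}(n)\ge n^{\Omega(\log\log n)}$.*

## 3 Key ideas in the construction of the root estimator

An arbitrary root may contain long periodic stretches, inside which a descendant cannot be aligned. By depth $s$, however, substitutions have cut every such stretch to length about $1/s$, up to logarithmic factors. Along a further edge of length $t$, the distance between consecutive cuts changes by a random amount with variance about $t/s$. So about $t/s$ children determine that distance exactly. The product of these ratios, from depth $1/n$ to depth $h$, telescopes to about $n$.

Two lemmas about a single edge make this precise. Fix a radiation depth $s$ and its parameters. Call $X$ *good* if $M\le 2n$ and every interval of $k$ sites in $[1,M]$ contains the word of an anchor.

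**Lemma 1 (Evolution creates anchors).** *For every root with $|x|\le n$, the sequence $X$ at a radiation is good with probability at least $1-n^{-11}$.*

*Proof.* At $s=0$ we have $k>n$ and there is nothing to prove. All other radiations have $s=\bar s$. By Lemma 5(c) in Appendix A, $M\le2n$ except with probability $e^{-\Omega(n)}$.

Condition on the times and places of all insertions and deletions. The letters of $X$ are then independent. An inserted letter has law $\pi$, and a surviving root letter has been resampled with probability $1-e^{-\nu s}$. So each letter takes any given value with probability at most $1-\rho$, where
$$\rho=(1-\pi_*)(1-e^{-\nu s})=\Omega(s).$$
Fix an interval of $k$ sites and reveal the letters from left to right.

*Early depths.* If $b$ is not fresh, then $X[b,b+w)$ has a period $\Delta\le5D$. Let $\Delta_0$ be the least period of $X[b,b+10D)$. The theorem of Fine and Wilf [FW65] says that a word with two periods, and length at least their sum, has their greatest common divisor as a period. Hence $\Delta_0$ divides $\Delta$, and the whole window has period $\Delta_0$. Its last $5D=w/3$ letters are therefore prescribed by its first $10D$.

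Thus, given the letters to its left, $b$ fails to be fresh with probability at most $(1-\rho)^{w/3}$. The interval contains $\lfloor k/w\rfloor$ disjoint windows. All of them fail with probability at most $(1-\rho)^{k/6}\le n^{-13}$ when $C_1$ is large.

*Late depths.* For a fixed $\Delta$, the equations $X[i]=X[i-\Delta]$ prescribe each letter of the window in terms of earlier letters. So, given the letters to its left, $b$ fails to be fresh with probability at most $5D(1-\rho)^w\le1/(2r)$ when $C_1$ is large. The interval contains $\lceil20L\rceil$ disjoint candidate anchor words. Each fails with conditional probability at most $1/2$, so all fail with probability at most $n^{-13}$.

A union bound over at most $2n$ intervals finishes the proof. ∎

Now fix $X$, and let $Y$ be obtained from it by running the process for time $t$. The *family* of a site consists of that site and all letters descended from it by insertions. Different families evolve independently. Let $B_i$ be the word formed by the family of site $i$ at time $t$. Then $Y$ is the concatenation of the $B_i$.

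Let $P_i$ be the position at which $B_i$ starts, so that $P_0=0$ and $P_{i+1}=P_i+|B_i|$. Put
$$S_i=P_i-\beta i .$$
A site is *quiet* if no event occurs in its family. Padding sites other than $0$ are always quiet.

For an anchor $a$, let $\mathcal G_a$ be the event that the sites of its word are quiet and that no occurrence of this word starts in $Y$ at a position in $[P_{a-4D},P_a)$. This event depends only on the families of the sites in $[a-4D,a+rw)$. Define
$$\varepsilon=\kappa trw+4D\big(\kappa tr(w+2)\big)^{\lceil r/2\rceil}.$$

At early depths $\zeta\ge L$, and
$$kt,\ u=O(L\zeta)=O(\zeta^2),\qquad \varepsilon=O(\zeta^{-9}),\qquad KtL=O(\zeta^4). \tag{1}$$
At late depths
$$kt,\ u=O(L^{1/4}\log L),\qquad tw,\ \varepsilon=O(L^{-3/4}\log L),\qquad KtL=O(L^{24}). \tag{2}$$
Hence, uniformly over all radiation depths,
$$(r-1)w\le D,\qquad L+\sqrt{KtL}=o(D),\qquad u\varepsilon+tu^2=o(1). \tag{3}$$

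**Lemma 2 (Anchors are rarely misread).** *For every anchor $a$ of $X$, $\mathbb P(\mathcal G_a^c)\le\varepsilon$.*

*Proof.* The sites of the word are quiet except with probability $\kappa trw$. Suppose they are quiet, and that another occurrence starts in $[P_{a-4D},P_a)$. Cut this occurrence into $r$ pieces of length $w$.

No piece can be the image of $w$ consecutive quiet sites. Otherwise the corresponding piece of the anchor word would recur in $X$ to its left, at distance at most $4D+(r-1)w\le5D$, contradicting freshness. So each piece either contains a letter from the family of a non-quiet site, or has an empty $B_i$ between two of its letters.

A family with $e\ge1$ events has at most $e+1\le2e$ letters, so it accounts for at most $2e$ pieces. The sites spanned by the occurrence therefore carry at least $\lceil r/2\rceil$ events. At most $rw$ of these sites are quiet. It follows that the $rw+r$ sites beginning with the first spanned site carry at least $\lceil r/2\rceil$ events. There are $4D$ choices for the first site, and Lemma 5(a) gives the second term of $\varepsilon$. ∎

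## 4 Proofs

### 4.1 Aligning a child to a known prefix

**Proposition 2 (Alignment error).** *Let $X$ be good and $0\le p\le M$. There is a random variable $\xi$ with $|\mathbb E\xi|=O(t)$ and $\mathbb E\xi^2=O(kt)$ such that*
$$\mathbb P\big(P_p-\hat P_p\ne\xi\big)\le\varepsilon+n^{-10}.$$

*Proof.* If $p<k$, take $\xi=S_p$. Otherwise take $\xi=S_p-S_a$, where $a$ is the final anchor in Step 2. Since $X$ is good, $p-a<k$. The moment bounds follow from Lemma 5(b), and it remains to treat $p\ge k$.

**(A) Two likely events.** Let $\mathcal H_1$ be the event that $|S_i-S_j|\le D/4$ for all $i,j\in[0,M]$ with $|i-j|\le K$. By (3), Lemma 5(b) and a union bound, it fails with probability at most $n^{-11}$.

Let $\mathcal H_2$ be the event that, in every stretch contained in $[1,M]$, a majority of the selected anchors $a'$ satisfy $\mathcal G_{a'}$. These events depend on disjoint sets of families. By Lemma 2, $\mathcal H_2$ fails with probability at most $2n\cdot2^R\varepsilon^{R/2}\le n^{-11}$.

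**(B) One search.** Assume $\mathcal H_1$. For any anchor $a'$,
$$P_{a'}-P_{a'-4D}\ge4\beta D-D/4\ge2D.$$
This remains true if $a'<4D$, since padding sites contribute one symbol each. If $|\sigma-S_{a'}|\le D/2$, the search begins in $[P_{a'}-2D,P_{a'}]$. On $\mathcal G_{a'}$ it then returns $P_{a'}$.

**(C) Induction over stretches.** On $\mathcal H_1\cap\mathcal H_2$ we claim that $|\sigma_j-S_{jK}|\le D/4$ for all $j$. This holds for $j=0$. If it holds for $j-1$, then $\sigma_{j-1}$ is within $D/2$ of $S_{a'}$ for every anchor $a'$ of the $j$-th stretch. By (B), a majority of the numbers whose median is $\sigma_j$ equal the corresponding $S_{a'}$. Each of these is within $D/4$ of $S_{jK}$, and hence so is the median.

For $j=\lfloor p/K\rfloor$ we have $|a-jK|\le K$, so $|\sigma_j-S_a|\le D/2$. On $\mathcal G_a$ the final search returns $P_a$, and then $P_p-\hat P_p=\xi$. ∎

### 4.2 Reconstructing a sequence from its children

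**Proposition 3 (One radiation).** *If $X$ is good, Steps 1–3 recover it from $m$ independent children with probability at least $1-n^{-5}$.*

*Proof.* The first mistake, if any, is made with a correct prefix. So it suffices to show, for each $p\le M$, that Step 3 run with the true prefix errs with probability at most $n^{-7}$. With the true prefix, the contributions of the children are independent and identically distributed.

Choose $C_2$ so that $u\ge2$ and $\mathbb E\xi^2\le u/200$. For one child, let $\mathcal E$ be the event that $P_p-\hat P_p=\xi$, that $|\xi|\le u$, and that all sites of $[p-4u,p+3u]$ are quiet. By Proposition 2, Chebyshev's inequality and (3),
$$u\,\mathbb P(\mathcal E^c)\le u\big(\varepsilon+n^{-10}+\kappa t(7u+1)\big)+\mathbb E\xi^2/u\le1/100. \tag{4}$$
On $\mathcal E$ we have $Y[P_p+j]=X[p+j]$ for $-4u\le j\le3u$.

*Case (a).* On $\mathcal E$, an occurrence of $W$ ends at $P_p$. A second occurrence ending within $u$ of $\hat P_p$ would give $W$ a period at most $2u$. So the child votes for $X[p+1]$. By (4) and a Chernoff bound, the plurality is correct except with probability $n^{-7}$.

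*Case (b).* Let $p^*$ be the first index after $p$ with $X[p^*]\ne X[p^*-d]$, and put $\delta=p^*-p\ge1$. On $\mathcal E$, the search for $J$ starts in $[P_p-2u,P_p]$. Up to position $P_p+3u$ it sees exactly the violations of the period that occur in $X$. Hence $Z=\min\{\xi+\delta,2u\}$ on $\mathcal E$.

Let $Z^\circ$ be $\xi+\delta$ truncated to $[-u,2u]$. Both $Z$ and $Z^\circ$ always lie in this interval, and they agree on $\mathcal E$. By (4),
$$|\mathbb EZ-\mathbb EZ^\circ|\le0.03,\qquad \operatorname{Var}Z\le2\operatorname{Var}\xi+18u^2\,\mathbb P(\mathcal E^c)\le u .$$
For $\delta\in\{1,2\}$, truncation changes $\xi+\delta$ by at most $|\xi|1_{\{|\xi|>u\}}$, whose mean is at most $1/200$. Also $Z^\circ$ is nondecreasing in $\delta$. Therefore
$$\mathbb EZ\le1.1\ \text{ if }\delta=1,\qquad \mathbb EZ\ge1.9\ \text{ if }\delta\ge2 .$$
By Bernstein's inequality, the average of $Z$ falls on the wrong side of $3/2$ with probability $e^{-\Omega(m/u)}\le n^{-8}$ when $C_3$ is large.

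If $\delta\ge2$, the output $X[p+1-d]$ is correct. If $\delta=1$, then $Y[J]=X[p+1]$ on $\mathcal E$, so the plurality is correct except with probability $n^{-8}$. ∎

### 4.3 Using fewer taxa when substitutions dominate

Suppose $\Gamma>3$ and let $s$ be an early depth. Averaging measures a periodic stretch with about $kt$ descendants. We now show that about $(kt)^\alpha$ are enough if they keep branching.

Let $G$ be the complete ternary tree with $q$ levels, whose edges at level $j$ have length $\tau_1\Gamma^{j-1}$, scaled to have height $t$. Take the least $q\ge1$ for which $\tau_1\le1/(25\iota k)$. Then $\Gamma^q=O(kt)$, so the number of leaves of $G$ is
$$3^q=O\big((L\zeta)^\alpha\big)=O(\zeta^2). \tag{5}$$
Replace the $m$ edges below the radiation by $\lceil C_3L\rceil$ copies of $G$ joined at their roots. The leaves of these copies are the next radiations.

**Proposition 4.** *If $X$ is good, it can be recovered from the leaves of these copies in polynomial time, with probability at least $1-n^{-5}$.*

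*Proof.* It suffices to obtain $X[p+1]$ with probability at least $0.9$ from $X[\le p]$ and one copy of $G$. A plurality vote over the copies and a union bound over $p$ then finish the proof.

By Proposition 2, Chebyshev's inequality and (1), for each leaf and each $0\le i\le p$,
$$\mathbb P\big(|\hat P_i-P_i|>D\big)=O(\zeta^{-8}). \tag{6}$$
If $X[p-4D,p]$ has no period at most $2D$, use the vote of Step 3(a) on one leaf, with $D$ in place of $u$. It is correct with probability $1-o(1)$.

Otherwise let $d\le2D$ be the least period. Let $[b,p^*)$ be the maximal interval with period $d$ that contains $[p-4D,p]$. It lies in $[1,M]$, and $b$ is known from the prefix. Moreover $p^*-b<2k$, since otherwise its last $k$ sites could not contain the word of an anchor. We shall find $p^*$ and $X[p^*]$, which determine $X[p+1]$.

**(A) Mutations are isolated.** Give each site in $[b-20D,p^*+20D]\cap[0,M]$ its Poisson event clocks on all of $G$, and let them run even after the site is deleted. Call their points *rings*. Let $\mathcal I$ be the event that

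1. there are at most $D$ rings;
2. any two rings are at sites more than $20D$ apart, and no ring is within $20D$ of $b$ or $p^*$;
3. no letter inserted by a ring undergoes an event.

The total length of $G$ is at most $3^qt$. The expected number of rings is thus $O(k3^qt)=O(\zeta^4)=o(D)$. The second condition fails with probability $O(kD(3^qt)^2+D3^qt)=O(\zeta^{-8})$. The third fails with probability $O(\zeta^43^qt)=O(\zeta^{-13})$. So $\mathbb P(\mathcal I)=1-o(1)$.

By (5) and (6), with probability $1-o(1)$ we also have $|\hat P_b-P_b|\le D$ in every leaf. Assume both events in (B) and (C).

**(B) Reading the marks.** In a leaf $Y$, the position $P_b-1$ is the last $j\le\hat P_b+D$ with $Y[j]\ne Y[j+d]$. So $P_b$ is known exactly. From now on, measure positions in the sequence at each vertex of $G$ from the image of $b$. The family of a site $i\in[b,p^*]$ then starts within $D$ of position $i-b$.

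Call a position $j\ge d$ a *defect* if its symbol differs from the one at $j-d$. Call it a *mark* if, in addition, none of the preceding $5D$ positions is a defect.

A ring at site $i$ can create defects only in the $d+2$ positions beginning where the family of $i$ starts. It therefore creates at most one mark. No other ring is nearby, so the existence of this mark and its offset from the start of the family are the same at all vertices below the ring. We call $i$ the *origin* of the mark. The site $p^*$ is the origin of a *terminal* mark at every vertex. Every mark before the terminal one comes from a ring.

Compare two leaves. Marks with the same origin lie within $2D$ of each other. Marks with different origins are more than $2D$ apart, by condition 2. A mark beyond the terminal one in either leaf is more than $3D$ past the terminal mark of the other. So matching marks that lie within $2D$ of each other identifies common origins correctly.

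No ring lies above all the leaves. Hence the terminal mark is the first mark matched in all leaves, and $X[p^*]$ can be read there. Discard the later marks, and add position $0$ as a mark with origin $b$. The marks of an internal vertex are exactly those common to all leaves below it, so we know which they are.

**(C) Recursive medians.** The origins of the marks of a vertex $v$ partition $[b,p^*)$ into half-open intervals, the *gaps* of $v$. For each gap we estimate the distance between its two marks in the sequence at $v$. At a leaf this distance is observed. At an internal vertex, sum the estimates over the gaps of each child that make up the gap, and take the median of the three sums. At the root of $G$ this estimates $p^*-b$.

Let $e_v(I)$ be the absolute error for a gap $I$ of $v$. Let $n_c(I)$ count the insertion and deletion rings at sites of $I$ on the edge into $c$. The median of three nonnegative integers is at most the sum of their pairwise products. Hence
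$$e_v(I)\le\sum_{\{c,c'\}}y_cy_{c'},\qquad y_c=n_c(I)+\sum_{I'\subset I}e_c(I'). \tag{7}$$
Here $\{c,c'\}$ ranges over the three pairs of children of $v$, and $I'$ over the gaps of $c$.

**(D) Bounding the error.** To retain independence, we define a majorant without conditioning on $\mathcal I$. At site $i$, substitution rings whose new letter differs from $X[i]$ have rate at least $\nu_0$. Thin them to rate exactly $\nu_0$ and call the remaining rings *cuts*. A cut at $i$ separates $i-1$ from $i$. The cuts above a vertex $v$ partition $[b,p^*)$ into the *cells* of $v$.

For a cell $I$ of $v$, set $U_v(I)=0$ if $v$ is a leaf, and otherwise
$$U_v(I)=\sum_{\{c,c'\}}V_c(I)V_{c'}(I),\qquad V_c(I)=n_c(I)+\sum_{I'\subset I}U_c(I'),$$
where $I'$ now ranges over the cells of $c$.

On the events assumed in (B), every cut creates a mark, so the gaps refine the cells. A sum of products of nonnegative numbers is at most the product of the sums. So (7) shows by induction that the total error of the gaps of $v$ inside a cell $I$ is at most $U_v(I)$.

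We claim that, if the edge from $v$ to its child $c$ has length $\tau$, then for each cell $I$ of $v$,
$$\mathbb E\big[V_c(I)\mid\text{rings above }v\big]\le2\iota\tau|I|. \tag{8}$$
The term $n_c(I)$ has mean $\iota\tau|I|$, which settles the case where $c$ is a leaf. Otherwise, the three subtrees below $c$ are independent given the rings above $c$. By induction,
$$\mathbb E\big[U_c(I')\mid\text{rings above }c\big]\le3\big(2\iota\Gamma\tau|I'|\big)^2 .$$
On the edge into $c$, each site is cut independently with probability $1-e^{-\nu_0\tau}\ge\nu_0\tau/2$. The cell of $c$ containing a given site thus has mean size at most $4/(\nu_0\tau)$. Summing over the sites of $I$ gives $\mathbb E\sum_{I'\subset I}|I'|^2\le4|I|/(\nu_0\tau)$. The second term of $V_c(I)$ therefore has mean at most
$$48\iota^2\Gamma^2\tau|I|/\nu_0=\iota\tau|I|,$$
which proves (8).

The root of $G$ has a single cell, of size less than $2k$. By (8) its majorant has mean at most $3(4\iota\tau_1k)^2\le48/625<0.08$. The majorant is an integer, so it vanishes with probability at least $0.92$. Hence $p^*$ and $X[p^*]$ are both found with probability at least $0.92-o(1)$. ∎

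### 4.4 Proof of Theorem 1

Use the tree of Section 2.3, modified as in Section 4.3 if $\Gamma>3$.

*Number of leaves.* At early depths $\bar s_{j+1}\ge t(s_j)=\bar s_j^{19/20}$, so there are $O(\log L)$ of them. Also $\zeta(s_j)\le\bar s_{j+1}/\bar s_j$, so the product of the $\zeta(s_j)$ is at most $n$. By (1) and (5), an early radiation multiplies the number of lineages by $O(L^2\zeta^\alpha)$. Together the early radiations contribute a factor at most $n^\alpha\exp(O(\log^2L))$.

Each late step but the last multiplies the depth by $1+L^{-3/4}$. So there are $O(L^{3/4}\log L)$ late depths, and by (2) each has $m=O(L^2)$. The number of leaves is therefore at most
$$n^\alpha\exp\big(O(L^{3/4}\log^2L)\big)\le n^\alpha\exp(L^{4/5}).$$

*Correctness.* There are fewer than $n^2$ radiations. By Lemma 1, the Markov property, and Propositions 3 and 4, the decoder at a given radiation fails on its true inputs with probability at most $n^{-11}+n^{-5}$. With probability at least $1-2n^{-3}$ none of them fails. In that case, by induction from the leaves, every decoder receives its true inputs and the root is recovered. Each decoder performs polynomially many word searches, sums and medians.

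*Binary trees.* Resolve each vertex of higher degree by letting the paths to its children share short initial segments, keeping all path lengths unchanged. As the shared lengths tend to $0$, the law of the leaf sequences converges in total variation to the original law, for each of the finitely many roots. Short enough segments keep the error below $1/n$. ∎

### 4.5 Proof of Theorem 2

We show that the roots $A^{n-1}$ and $A^n$ cannot be distinguished on a tree with too few leaves.

Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Recall that $\mathrm{TV}\le H$ and $H^2\le\chi^2$, that $H^2$ is subadditive over products, and that it does not increase under a common random map. The likelihood ratio of $\mathrm{Bin}(j,\theta)$ to $\mathrm{Bin}(j+1,\theta)$ at $i$ is $(j+1-i)/((j+1)(1-\theta))$. Computing its variance gives
$$H^2\big(\mathrm{Bin}(j,\theta),\mathrm{Bin}(j+1,\theta)\big)\le\frac{\theta}{(j+1)(1-\theta)}. \tag{9}$$

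For a given tree, let $Q_\ell$ be the joint law of the leaf words when the process starts from $A^\ell$ without the immortal link. Since families are independent, concatenating independent samples of $Q_\ell$ and $Q_{\ell'}$ leaf by leaf gives a sample of $Q_{\ell+\ell'}$.

**Lemma 3 (Overlap at one length suffices).** *Let $\ell_0\ge1$ and $0<g<1$. If $\mathrm{TV}(Q_{\ell_0},Q_{\ell_0+1})\le1-g$, then $H^2(Q_\ell,Q_{\ell+1})\le12\ell_0/(g\ell)$ for all $\ell\ge1$.*

*Proof.* Since $H^2\le2$, we may assume $\ell\ge\ell_0$. Write
$$Q_{\ell_0}=g\omega+(1-g)\omega_0,\qquad Q_{\ell_0+1}=g\omega+(1-g)\omega_1$$
for probability measures $\omega,\omega_0,\omega_1$. Let $j=\lfloor(\ell-\ell_0)/(2\ell_0+1)\rfloor$, so that $j+1\ge\ell/(6\ell_0)$.

Split $A^\ell$ into $j$ segments of length $\ell_0+1$ and $j+1$ of length $\ell_0$, in uniformly random order, followed by a remainder. Split $A^{\ell+1}$ in the same way with the two counts exchanged; the remainder is the same. Each segment draws its leaf words from $\omega$ with probability $g$, and from $\omega_0$ or $\omega_1$ otherwise.

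Given the numbers of segments drawn from $\omega_1$ and from $\omega_0$, the leaf words have the same law in both cases. These two numbers have law $\mathrm{Bin}(j,1-g)\otimes\mathrm{Bin}(j+1,1-g)$ in the first case, and the factors are exchanged in the second. By (9), $H^2\le2/((j+1)g)$. ∎

**Lemma 4 (Losing one letter near the root).** *Consider a tree of depth at most $\tau$ with fewer than $\Lambda$ leaves, and call its points at depth $\tau$ exits. Let $\ell_0\ge1$ and assume one of the following:*

*(i) $\Lambda=2$, $\ \tau=1/(\kappa(\ell_0+1))$ and $g_0=\mu/(e^2\kappa)$;*

*(ii) $\mu\ge2048\Lambda^4(\lambda+\nu)$, $\ \ell_0\ge2048\Lambda^4$, $\ \tau=128\Lambda^3/(\mu\ell_0)$ and $g_0=1/2$.*

*Then the processes started from $A^{\ell_0}$ and $A^{\ell_0+1}$, without the immortal link, can be coupled so that the following holds with probability at least $g_0$. At every point the two words are $A^j$ and $A^{j'}$ with $j\ge\ell_0/2$ and $j'\in\{j,j+1\}$, and at every exit $j'=j$.*

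*Proof.* (i) The tree is a path. Run the two processes independently. Each has no event with probability at least $e^{-1}$, which suffices if there is no exit. If there is an exit, require instead that the second process has exactly one event, a deletion. This has probability at least $(\ell_0+1)\mu\tau e^{-1}=\mu/(e\kappa)$.

(ii) The tree has total length at most $\Lambda\tau$. An insertion or substitution occurs in either process with probability at most $2(\lambda+\nu)(\ell_0+1)\Lambda\tau\le1/4$. It remains to couple two pure death processes with failure probability at most $1/4$. By Markov's inequality, the first drops below $\ell_0/2$ somewhere with probability at most $2\mu\Lambda\tau\le1/8$.

The branch points cut each path from the root to an exit into at most $\Lambda$ segments. On each such path choose the first segment of length at least $\tau/\Lambda$. Fewer than $\Lambda$ segments are chosen. Outside them, and wherever the two counts already agree, let the shared letters die together.

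Suppose a chosen segment of length $\tau'$ is entered with $j\ge\ell_0/2$ and $j+1$ letters. Couple the two numbers of survivors maximally. By (9) with $\theta=e^{-\mu\tau'}$, they differ with probability at most
$$\big((j+1)\mu\tau'\big)^{-1/2}\le\frac1{8\Lambda}.$$
Given the number of survivors, the death times are independent with a fixed law. So when the numbers agree, the two processes can share all death times but one, and their difference stays in $\{0,1\}$. Summing over the chosen segments, these couplings fail with probability at most $1/8$. ∎

*Proof of Theorem 2.* Take $\Lambda$ and $g_0$ from either case of Lemma 4, and define $\gamma>1$ by $\Lambda^{\gamma-1}=384/g_0$. We prove the following by induction on $N$, for a large constant $C_4$. If a tree has $N$ leaves, all at distance at least $h(1-1/(2N))$ from the root, then
$$H^2(Q_\ell,Q_{\ell+1})\le C_4N^\gamma/\ell\qquad\text{for all }\ell\ge1. \tag{10}$$

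Let $\ell_0=\lceil8C_4N^\gamma\Lambda^{1-\gamma}\rceil$, and let $\tau$ be as in Lemma 4. For $C_4$ large, independently of $N$, we have $\ell_0\ge2048\Lambda^4$ and $\tau\le h/(4N)$.

The *skeleton* is the set of points at depth at most $\tau$ that have more than $N/\Lambda$ leaves below them. It is a tree with fewer than $\Lambda$ ends. Each leaf of the original tree lies either below an exit of the skeleton or in a *side tree*. A side tree is an edge leaving the skeleton at depth less than $\tau$, together with everything below it.

A side tree has $N_i\le N/\Lambda\le N/2$ leaves. They are at distance at least $h(1-1/N)\ge h(1-1/(2N_i))$ from its root. So the induction hypothesis applies to every side tree. When $N=1$ there are no side trees, so no separate base case is needed. Moreover,
$$\sum_iC_4N_i^\gamma\le C_4N(N/\Lambda)^{\gamma-1}\le\ell_0/8 .$$

Couple the two processes on the skeleton by Lemma 4, and condition on a successful outcome. The subtrees below the exits start from equal words. The side trees evolve independently, from words $A^j$ and $A^{j'}$ with $j\ge\ell_0/2$ and $j'\in\{j,j+1\}$. So the two conditional laws of the leaves satisfy $H^2\le(\ell_0/8)/(\ell_0/2)=1/4$, and hence $\mathrm{TV}\le1/2$.

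It follows that $\mathrm{TV}(Q_{\ell_0},Q_{\ell_0+1})\le1-g_0/2$. Lemma 3 gives
$$H^2(Q_\ell,Q_{\ell+1})\le\frac{24\ell_0}{g_0\ell}\le\frac{384\,C_4N^\gamma\Lambda^{1-\gamma}}{g_0\,\ell}=\frac{C_4N^\gamma}{\ell},$$
which proves (10).

Adding the independent family of the immortal link does not increase $H$. An estimator that succeeds with probability $2/3$ on both $A^{n-1}$ and $A^n$ forces $\mathrm{TV}\ge1/3$. By (10), this requires $C_4N^\gamma\ge(n-1)/9$. In case (i), $\gamma=\log_2(768e^2\kappa/\mu)\le\log_2(6000\kappa/\mu)$. In case (ii), $\gamma=\log(768\Lambda)/\log\Lambda$. ∎

### 4.6 Proof of Proposition 1

The main theorem of [OAI26a] gives the following. For each fixed deletion probability in $(0,1)$, recovering every binary word of length $n$ with probability $2/3$ requires $n^{\Omega(\log\log n)}$ independent deletion traces.

In TKF91 at time $h$, the family of a letter is empty with a probability $\eta\in(0,1)$ that does not depend on the letter. Take a deletion trace, with deletion probability $\eta$, of a word over two nucleotides. Replace each retained letter by an independent copy of its family conditioned to be nonempty, and prepend an independent family of the immortal link. The result has the law of a leaf of the star. So any estimator on the star yields a trace reconstruction algorithm with the same number of samples. ∎

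## 5 Discussion

The big bang condition concerns only the neighbourhood of the root, and it decides whether consistent reconstruction is possible. Our results show that branching far from the root matters for how many taxa are needed. For the same height and mutation rates, a star requires superpolynomially many taxa, whereas a cascade of radiations requires at most $n^{1+o(1)}$.

The upper bound applies to the trees constructed here, and to any tree that contains one of them as a restriction. We do not prove it for Yule trees or other standard random phylogenies. The constants are large and we have not optimized them. In particular, our exponent is below $1$ only when $(1-\pi_*)\nu>432(\lambda+\mu)$.

Three questions remain open. The first is the exact exponent of $N(n)$ at fixed rates. The second is whether polynomially many taxa suffice without substitutions, where Lemma 1 is unavailable. The third is whether the abrupt radiations can be replaced by steady branching, for instance at a rate inversely proportional to depth.

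## A Some properties of the TKF91 length process

**Lemma 5.** *In the notation of Section 3:*

*(a) A site is quiet with probability at least $1-\kappa t$. The families of $\ell$ given sites undergo at least $j$ events with probability at most $(\kappa t(\ell+j))^j$.*

*(b) For small $t$ and $0\le i<j\le M$, the increment $S_j-S_i$ has mean $O(t)$ and variance $O(t(j-i))$. For some $c>0$ and all $y>0$,*
$$\mathbb P\big(|S_j-S_i|>y+1\big)\le2\exp\Big(-c\min\Big\{y,\frac{y^2}{t(j-i)}\Big\}\Big).$$

*(c) Starting from a word of length at most $n$, the length at any given time $s\le h$ exceeds $2n$ with probability $e^{-\Omega(n)}$.*

*Proof.* (a) Each site undergoes events at rate at most $\kappa$. Before the $j$-th event the families contain at most $\ell+j$ sites. Now compare with a Poisson process of rate $\kappa(\ell+j)$.

(b) Ignoring deletions gives a Yule process, so $\mathbb P(|B_i|>j)\le(1-e^{-\lambda t})^{j}$. Also $\mathbb P(|B_i|\ne1)\le\kappa t$. The mean of $|B_i|$ is $\beta$ for $1\le i\le M$ and $1+O(t)$ for $i=0$. Hence $\chi_i=|B_i|-\mathbb E|B_i|$ satisfies $\mathbb E[\chi_i^2e^{|\chi_i|}]=O(t)$. It follows that $\mathbb Ee^{\theta\chi_i}\le e^{O(t\theta^2)}$ for $|\theta|\le1$. The claims follow from independence and a Chernoff bound.

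(c) The family sizes have geometric tails, uniformly in $s\le h$, and all but that of the immortal link have mean at most $1$. A Chernoff bound applies again. ∎

## B Notation

| Symbol | Meaning |
|---|---|
| $n$, $L$ | bound on the root length, and $\log n$ |
| $\kappa$, $\iota$, $\nu_0$ | $\lambda+\mu+\nu$, $\ \lambda+\mu$, $\ (1-\pi_*)\nu$ |
| $s$, $t$ | depth of a radiation, and distance to the next one |
| $r$, $w$, $k$, $D$ | pieces per anchor, piece length, anchor spacing, search radius |
| $B_i$, $P_i$ | word descended from site $i$, and its position in the child |
| $S_i$, $\hat P_i$ | $P_i-\beta i$, and the estimate of $P_i$ from Step 2 |
| $\varepsilon$ | bound on the probability that an anchor is misread |
| $Q_\ell$ | law of the leaf words descended from $A^\ell$ |
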